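# Reset and Discard on a Fixed Pool: Optimal at All Budgets at Once, under an Exact Condition on the Verifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Reset-and-Discard (ReD) shares the attempts of a language model among many problems by cycling through those not yet accepted. Meir et al. proved that it maximizes the mean number of solved problems on an infinite pool of independently drawn problems, when the verifier has the same error rates on all of them. We prove a stronger form of optimality for fixed finite pools in random order, with error rates that vary between problems. ReD can be coupled with any adaptive policy so that it is never behind, at any budget. This holds on a pool and all its sub-pools if and only if $1/g-1/a$ does not increase with $a$, where $a$ is the probability that an attempt is accepted and $g$ the probability that it is both accepted and correct. We also find the exact condition for optimality at each budget separately. For verifiers without false positives, we find the exact condition when attempts depend on earlier failures, and show that finite pools order the resetting intervals by divisibility rather than by size.

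## 1 Introduction

When the answers of a large language model can be checked automatically, repeated sampling is a simple way to solve more problems [1]. If many problems share one budget, a policy must decide which of them receives the next attempt. Meir et al. [2] measure a policy by coverage@cost, the mean number of distinct problems solved within the budget. They compare solve-to-completion (STC), which stays with a problem until an answer is accepted, with Reset-and-Discard (ReD), which moves on after $\tau$ attempts.

Their main result is that ReD with $\tau=1$ is optimal at every budget, provided that the false-negative and false-positive rates of the verifier satisfy $\mathrm{FNR}+\mathrm{FPR}<1$. The proof compares mean rewards on an infinite pool with independent difficulties and constant error rates. For finite pools they observe that ReD is greedy. They leave open the case of attempts that use earlier failures.

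Scheduling theory gives more. There, ReD is known as the foreground–background rule. For independent service times with a decreasing failure rate, Righter and Shanthikumar [3] showed that it stochastically maximizes the number of successful departures by each given time. For independent service times with a common log-convex density, it minimizes the whole queue-length process in the stochastic order; see [4], [5, Theorem 13.D.8] and the survey [6]. For language models, Bae [7, 8] notes that round robin maximizes mean coverage under an exchangeable prior and a perfect verifier, and credits [3]. Bıçakcıoğlu et al. [9] study the problem-dependent verifier model used below, including how to allocate attempts when the rates of each problem are known.

Two features separate a benchmark from the process-level theorem of [4, 5]. First, a benchmark is a fixed set, so after shuffling, its difficulties are dependent. Second, a false positive removes a problem without solving it, so a shorter queue need not mean a higher coverage.

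We treat both features and prove four results. (1) ReD dominates every adaptive policy at all budgets simultaneously, under a condition on the verifier that is necessary and sufficient. (2) A strictly weaker condition is necessary and sufficient for optimality at each budget separately. (3) For the verifiers of [2], every policy lies between STC and ReD on every finite pool. Without false positives, one resetting interval always dominates another exactly when it divides it. (4) Without false positives, a two-problem inequality decides whether ReD remains optimal when attempts depend on earlier failures.

Result (1) is the main one. Its proof starts from the classical scheduling device of interchanging two consecutive attempts. The new part is the inequality that controls the entire future after the interchange.

Section 2 shows on two problems why a condition is needed, and Section 3 sets up the model. Section 4 states the results for independent attempts and Section 5 those for dependent attempts. Section 6 discusses their scope. All proofs are in the Supplementary Notes.

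## 2 An illustrative example

Take two problems in random order. On the first, every answer is accepted, and it is correct with probability $\gamma$. On the second, an attempt is correct and accepted with probability $2/5$, wrong and accepted with probability $1/10$, and rejected otherwise.

ReD and STC differ only if the opening attempt is rejected. That attempt was then made on the second problem. ReD turns to the first problem and succeeds with probability $\gamma$, while STC stays and succeeds with probability $2/5$. With a budget of two attempts, ReD is therefore at least as good exactly when $\gamma\ge2/5$.

Now consider a goal that involves two budgets: to solve a problem within two attempts, or else to solve both in the end. After the opening rejection, ReD meets this goal with probability $\gamma$. STC meets it with probability $\frac25+\frac12\cdot\frac45\gamma$. Here ReD is at least as good exactly when $\gamma\ge2/3$.

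The two notions of optimality thus have different thresholds. We will see that these two comparisons are the only obstructions. If ReD passes one of them on every pair of problems, it is optimal in the corresponding sense on the whole pool, against every policy.

## 3 Mapping a finite pool to coverage trajectories

### 3.1 Pools, verifiers and policies

A pool consists of problems $i=1,\dots,N$. Until Section 5, all attempts are independent. An attempt on problem $i$ is correct with probability $p_i$, and the error rates of the verifier may depend on $i$. We write

$$
g_i=(1-\mathrm{FNR}_i)p_i,\qquad b_i=\mathrm{FPR}_i(1-p_i),\qquad a_i=g_i+b_i,\qquad r_i=1-a_i \tag{1}
$$

for the probabilities of a correct acceptance, a wrong acceptance, any acceptance and a rejection. As in [2], a problem is discarded at its first acceptance, and it counts as solved only if that answer is correct.

The problems are placed in $N$ *slots* in uniformly random order. A slot is *open* until an answer is accepted, and its *age* is the number of rejections it has received. A *sub-pool* is any subset of the problems, again in random order. The pool itself counts as a sub-pool.

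A *policy* attempts one open slot at each step, as long as one remains. It may be randomized, it may know the list of rates (1), and it sees every verdict. When a slot closes, the policy may even be told which problem it held and whether the answer was correct. It has no other information about the order. ReD, by which we mean $\tau=1$ unless stated otherwise, always attempts a youngest open slot. STC always attempts an oldest one.

Let $x_\pi(t)$ be the number of problems solved by policy $\pi$ within $t$ attempts, so that coverage@cost is $\langle x_\pi(t)\rangle$. We write $\pi\preceq\pi'$ if the two processes can be constructed on one probability space with

$$
\Pr\big(x_\pi(t)\le x_{\pi'}(t)\text{ for all }t\big)=1. \tag{2}
$$

This relation between the two laws orders coverage@cost at every budget. It also orders every quantile of the cost of reaching a target coverage, and the probability of meeting any combination of targets and deadlines.

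### 3.2 Probabilities as products of linear forms

We average over the order of the pool with a standard device for permanents. Let $z_1,\dots,z_N$ be commuting variables with $z_i^2=0$. For polynomials in these variables, $X\ge Y$ means that all coefficients of $X-Y$ are nonnegative. Such inequalities may be added, and multiplied by nonnegative polynomials.

The *weight* of an event concerning $m$ slots is

$$
\sum_{|I|=m}m!\,\Pr\nolimits_I(\text{event})\prod_{i\in I}z_i,
$$

where $\Pr_I$ fills these slots with the sub-pool $I$ in random order. Different problems are independent, so the weights of events on disjoint sets of slots multiply. An event concerning all $N$ slots and having weight $X$ has probability $[X]$, the coefficient of $z_1\cdots z_N$ in $X$ divided by $N!$.

For one slot, consider three events: $n$ rejections followed by a correct acceptance, $n$ rejections followed by a wrong acceptance, and at least $n$ rejections. With $0^0=1$, their weights are

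$$
G_n=\sum_i g_ir_i^nz_i,\qquad B_n=\sum_i b_ir_i^nz_i,\qquad S_n=\sum_i r_i^nz_i. \tag{3}
$$

We record a run as a binary word, with a 1 for each correct acceptance and a 0 for every other step. Once all slots are closed, the word continues with zeros.

Fix one of the two rules, youngest-first or oldest-first, and let $M$ be a multiset of ages. Let $P_w(M)$ be the weight of the event that $|M|$ slots survive to these ages and that the rule, started there, produces the word $w$. We write $(M,n)$ for $M$ with an age $n$ added, and $\epsilon$ for the empty word. If the rule selects the age $n$ from $(M,n)$, then

$$
P_{1w}(M,n)=G_nP_w(M),\qquad P_{0w}(M,n)=B_nP_w(M)+P_w(M,n+1). \tag{4}
$$

The recursion starts from $P_\epsilon(M)=\prod_{n\in M}S_n$. Also, $P_w(\varnothing)$ equals 1 if $w$ contains no 1, and 0 otherwise. By (4), the way ties are broken does not affect the law of the coverage.

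## 4 ReD maximizes coverage at all budgets at once

### 4.1 The exact condition on the verifier

Problem $i$ needs $1/a_i$ attempts on average to obtain an accepted answer. It would need $1/g_i$ to obtain one that is both accepted and correct. The difference,

$$
d_i=\frac1{g_i}-\frac1{a_i},\qquad\text{with } d_i=\infty\text{ if }g_i=0, \tag{5}
$$

is the mean amount of work that false positives cut short. Our main result is that, for every finite pool,

$$
\boxed{\ \pi\preceq\mathrm{ReD}\ \text{ for every policy }\pi\text{ on every sub-pool}\quad\Longleftrightarrow\quad d_i\le d_j\ \text{ whenever }a_i>a_j.\ } \tag{6}
$$

Moreover, if a pair of problems violates the condition, then already $\mathrm{STC}\preceq\mathrm{ReD}$ fails on that pair. In Section 2 we have $d_1=1/\gamma-1$ and $d_2=1/2$, which gives the threshold $2/3$.

Supplementary Note 1 reduces the dominance to an *exchange inequality*: for all ages $u<v$ and all $M$ and $w$,

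$$
G_u\big(B_vP_w(M)+P_w(M,v+1)\big)\ \ge\ G_v\big(B_uP_w(M)+P_w(M,u+1)\big). \tag{7}
$$

In words, suppose that two slots are attempted and exactly one is solved. Then the solved one is at least as likely to be the younger as the older, even after conditioning on the entire future coverage.

Supplementary Note 2 proves (7) under the condition in (6). The inequality cannot be checked term by term, because $G_uB_v\ge G_vB_u$ can fail. The proof carries a correction term through the recursion (4) and controls it with an inequality on triples of problems.

The result extends to random pools. If the problems are exchangeable and satisfy the condition almost surely, we apply (6) conditionally on their unordered list. An infinite i.i.d. pool with budget $t$ is equivalent to an i.i.d. pool of $t$ problems, so the setting of [2] is included.

Nor is the random order a restriction, since the user can shuffle the pool. The worst-order performance of a policy is at most its average over orders. Hence shuffled ReD also maximizes the worst-order mean of every bounded increasing function of the trajectory.

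### 4.2 A weaker condition governs a single budget

If budgets are considered one at a time, the criterion becomes

$$
\begin{gathered}
\Pr(x_\pi(t)\ge k)\le\Pr(x_{\mathrm{ReD}}(t)\ge k)\ \text{ for all }\pi,t,k\text{ on every sub-pool}\\
\Longleftrightarrow\quad g_i\ge g_j\ \text{ whenever }a_i>a_j.
\end{gathered} \tag{8}
$$

The sufficiency is the fixed-pool counterpart of [3]. The condition says that acceptance and correct acceptance rank the problems in the same way, a property noted in [9] for constant error rates. It follows from the condition in (6), because $1/g_i=d_i+1/a_i$. Section 2 shows that it is strictly weaker.

The optimum is also essentially unique. Suppose, in addition, that $0<a_i<1$ for all $i$, and that some pair has $a_i>a_j$ and $g_i>g_j$. Consider a policy that uses only the verdicts and, with positive probability, attempts a slot that is not a youngest one. Its coverage@cost is then strictly below that of ReD at some budget. Both statements are proved in Supplementary Note 3.

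### 4.3 Every policy lies between STC and ReD

Suppose that the accepted answers of a more easily accepted problem are at least as reliable. Then STC is the worst policy, in the same strong sense in which ReD is the best:

$$
g_ib_j\ge g_jb_i\ \text{ whenever }a_i>a_j\quad\Longrightarrow\quad \mathrm{STC}\preceq\pi\preceq\mathrm{ReD}\ \text{ for every }\pi. \tag{9}
$$

The proof is in Supplementary Note 4. This hypothesis is stronger than the one in (6); in Section 2 it reads $\gamma\ge4/5$.

For constant error rates, $a_i=\mathrm{FPR}+(1-\mathrm{FNR}-\mathrm{FPR})p_i$. If $\mathrm{FNR}+\mathrm{FPR}\le1$, then $a_i>a_j$ forces $p_i>p_j$, so $g_i\ge g_j$ and $b_i\le b_j$. Thus the conclusion of (9) holds for every verifier allowed in [2], on every finite pool, with no assumption on $p_1,\dots,p_N$.

This range cannot be enlarged. If $\mathrm{FNR}+\mathrm{FPR}>1$ and $\mathrm{FNR}<1$, every pair with $p_i\ne p_j$ violates even the condition in (8).

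### 4.4 Resetting intervals are ordered by divisibility

Let $\mathrm{ReD}_\tau$ cycle through the open slots and give each up to $\tau$ consecutive attempts. On an infinite pool, the mean cost per solved problem is nondecreasing in $\tau$ [2]. On finite pools, a different order emerges. For verifiers without false positives, Supplementary Note 5 shows that

$$
\mathrm{ReD}_{\tau'}\preceq\mathrm{ReD}_{\tau}\ \text{ on every finite pool}\quad\Longleftrightarrow\quad\tau\text{ divides }\tau'. \tag{10}
$$

When $\tau$ does not divide $\tau'$, even the means can be in the opposite order. For example, take a perfect verifier, success probabilities $1/2$ and $0$, and six attempts. Then coverage@cost is $27/32$ for $\tau=2$ and $28/32$ for $\tau=3$.

## 5 ReD with attempts that depend on earlier failures

We now let each problem follow its own fixed procedure, such as reflection, with arbitrary dependence between its attempts. Different problems remain independent, the verifier has no false positives, and policies have the same information as before.

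Let $f_i(k)=\mathrm{pass}_i@k-\mathrm{pass}_i@(k-1)$ be the probability that problem $i$ is first solved at its $k$-th attempt. Let $f_i(\infty)$ be the probability that it is never solved. With the convention $\infty+1=\infty$, consider the inequalities

$$
f_i(k)f_j(l+1)+f_j(k)f_i(l+1)\ \ge\ f_i(k+1)f_j(l)+f_j(k+1)f_i(l),\qquad 1\le k<l\le\infty. \tag{11}
$$

They say that the joint law of a shuffled pair is Schur-convex, a familiar notion of negative ageing for exchangeable lifetimes [10]. Supplementary Note 4 proves that

$$
\pi\preceq\mathrm{ReD}\ \text{ for every policy }\pi\text{ on every sub-pool}\quad\Longleftrightarrow\quad\text{(11) holds for all }i\ne j. \tag{12}
$$

In that case, $\mathrm{STC}\preceq\pi$ holds as well. For identical problems, (11) reduces to log-convexity of $f$, and the sufficiency is a discrete version of the theorem in [4, 5].

As an example, suppose that retries become less effective. Given that the earlier attempts failed, let attempt $k$ on problem $i$ succeed with probability $p_ic_k$. Assume that $c_k\in(0,1]$ is nonincreasing and log-convex, as is the case for a geometric or power-law decay. Then

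$$
f_i(k+1)=\rho_i(k)f_i(k),\qquad \rho_i(k)=(1-p_ic_k)\,c_{k+1}/c_k .
$$

The ratio $\rho_i(k)$ is at most 1, nondecreasing in $k$ and nonincreasing in $p_i$. For $p_i\ge p_j$ and finite $l$, the left side of (11) minus the right side is therefore at least

$$
\big(\rho_j(k)-\rho_i(k)\big)\big(f_i(k)f_j(l)-f_j(k)f_i(l)\big)\ge0.
$$

For $l=\infty$, (11) holds because each $f_i(k)$ is nonincreasing in $k$. So ReD is optimal for every choice of the $p_i$.

## 6 Discussion

The optimality of ReD does not depend on a large pool, on independent difficulties, or on measuring performance by a mean. It is decided by a comparison of the problems two at a time. When the condition in (6) holds, no policy improves any increasing function of the coverage trajectory on average, even if it knows the exact composition of the pool.

The results have limits. The necessity statements concern a pool together with its sub-pools, and we do not claim that one violating pair spoils every larger pool that contains it. We proved that STC is the worst policy only under (9) or (11), and we do not know whether the condition in (6) suffices. Finally, attempts have unit cost and are made one at a time, acceptances are final, and no problems arrive during the run. Side information about the open problems is outside the model, and it can make other policies better [7].

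# Supplementary Information

## Supplementary Note 1: Reduction to the exchange inequality

We prove two implications.

- If (7) holds for youngest-first, then $\pi\preceq\mathrm{ReD}$ for every $\pi$.
- If (7) holds for oldest-first, then $\mathrm{STC}\preceq\pi$ for every $\pi$.

The argument does not use the explicit form (3), so it also applies in Section 5.

*Proof.* Fix a horizon $t$ and a function $\Phi$ of $(x(1),\dots,x(t))$ that is nondecreasing in each coordinate. We regard $\Phi$ as a function of the binary word. A randomized policy is a mixture of deterministic ones, so it suffices to treat the latter.

A history of $s$ attempts specifies one event for each slot. For a closed slot, this event gives its outcomes and the problem it held. For an open slot, it is survival to its age. The *value* of a continuation is the expectation of $\Phi$ times the indicator of these events. Let $h$ be the word so far, and let $C\ge0$ be the product of the weights of the closed slots.

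Take two open slots of ages $u<v$, and let $M$ contain the other open ages. Compare two continuations that attempt both slots once and then follow the rule. One starts with the younger slot and the other with the older. They reach the same state, and their words differ only if exactly one of the two attempts solves its problem. Put

$$
H_n(w)=B_nP_w(M)+P_w(M,n+1).
$$

The event that only the younger slot is solved and $w$ follows has weight $CG_uH_v(w)$. The corresponding weight for the older slot is $CG_vH_u(w)$. Hence the value of starting with the younger slot, minus that of starting with the older, is

$$
\sum_{w\in\{0,1\}^t}\big[\,C\,(G_uH_v(w)-G_vH_u(w))\,\big]\,\big(\Phi(h10w)-\Phi(h01w)\big). \tag{S1}
$$

This is nonnegative by (7) and the monotonicity of $\Phi$.

We now show, by backward induction on $s$, that youngest-first has the largest value after every history. This is trivial if $s\ge t$ or no slot is open. Otherwise, the induction hypothesis lets us assume that a competitor follows youngest-first after its next attempt. Suppose that this attempt goes to a slot of age $v$, larger than the minimal age $u$. The slot of age $u$ is then still a youngest one, so we may take it to be attempted next. By (S1), interchanging the two attempts does not lower the value. The new continuation starts with a youngest slot. By the induction hypothesis, it is no better than youngest-first.

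For oldest-first, we minimize the value. A competitor attempts a slot of age $u$ below the maximal age $v$. Since $u+1\le v$, the slot of age $v$ is still an oldest one. The same argument applies with the inequalities reversed.

Strassen's theorem [11] states, for a finite partially ordered set, that if $\langle\Phi(X)\rangle\le\langle\Phi(Y)\rangle$ for all nondecreasing $\Phi$, then $X$ and $Y$ have a coupling with $X\le Y$. This gives a coupling that is ordered up to time $t$. Extend it to infinite words using the conditional law of each future. Pairs of infinite binary words form a compact space, and being ordered up to a given time is a closed condition. A subsequential weak limit as $t\to\infty$ therefore satisfies (2). ∎

## Supplementary Note 2: Proof of equation (6)

### 2.1 The condition is necessary

Define

$$
A_n=\sum_{k\ge n}B_k,
$$

the weight of at least $n$ rejections followed eventually by a wrong acceptance.

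Suppose that $a_i>a_j$ and $d_i>d_j$. Then $d_j$ is finite, so $g_j>0$ and $a_i>a_j>0$. On the sub-pool $\{i,j\}$, consider the increasing event

$$
E=\{x(2)\ge1\text{ or }x(\infty)=2\}.
$$

Both slots close almost surely, so $\Pr(x(\infty)=2)$ does not depend on the policy. The rest of $E$ consists of the words $1000\cdots$ and $0100\cdots$. The first has weight $G_0A_0$ under both ReD and STC. The second has weight $B_0G_0+G_0A_1$ under ReD, and $B_0G_0+G_1A_0$ under STC. Thus

$$
\Pr\nolimits_{\mathrm{ReD}}(E)-\Pr\nolimits_{\mathrm{STC}}(E)=\frac{a_i-a_j}{2}\left(\frac{g_ib_j}{a_j}-\frac{g_jb_i}{a_i}\right).
$$

The last factor equals $g_ig_j(d_j-d_i)$ if $g_i>0$, and $-g_j$ if $g_i=0$. It is negative in both cases, so $\mathrm{STC}\preceq\mathrm{ReD}$ fails.

### 2.2 Normalization

For sufficiency, note that the condition passes to sub-pools. By Supplementary Note 1, it is enough to prove (7) for youngest-first.

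We may assume that all $g_i$ and $b_i$ are positive. Indeed, for $0<\delta<1$, set

$$
a_i^\delta=(1-\delta)a_i+\delta,\qquad d_i^\delta=\min\{\max\{d_i,\delta\},1/\delta\},\qquad g_i^\delta=\frac1{d_i^\delta+1/a_i^\delta},\qquad b_i^\delta=a_i^\delta-g_i^\delta .
$$

These rates are positive, satisfy the condition, and tend to the original rates as $\delta\to0$. The coefficients in (7) are polynomials in the rates, so (7) passes to the limit.

Let $W_w(M)$ be defined like $P_w(M)$, but for the event that the rule produces $w$ *followed by zeros only*. Every slot now closes almost surely. Hence $W$ satisfies the recursion (4), has the same values as $P$ at $M=\varnothing$, and starts from

$$
W_\epsilon(M)=\prod_{n\in M}A_n .
$$

Moreover, $P_w(M)=\sum_{w'}W_{ww'}(M)$, where $w'$ runs over the empty word and all words ending in 1. It therefore suffices to prove

$$
G_u\big(B_vW_w(M)+W_w(M,v+1)\big)\ge G_v\big(B_uW_w(M)+W_w(M,u+1)\big),\qquad u<v. \tag{S2}
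$$

We take $(b_i/a_i)z_i$ as new variables and again call them $z_i$. This preserves all inequalities. With $\lambda_i=1/d_i=a_ig_i/b_i$, we obtain

$$
A_n=\sum_ir_i^nz_i,\qquad B_n=A_n-A_{n+1}=\sum_ia_ir_i^nz_i,\qquad G_n=\sum_i\lambda_ir_i^nz_i.
$$

The condition in (6) lets us number the problems so that

$$
r_1\le\dots\le r_N,\qquad\lambda_1\ge\dots\ge\lambda_N.
$$

### 2.3 Inequalities for pairs and triples

For $u\le v$ and $i<j$, put

$$
D_{ij}=r_i^ur_j^v-r_i^vr_j^u\ge0,\qquad c_{ij}=(r_j-r_i)D_{ij}\ge0.
$$

Define the nonnegative polynomials

$$
K_{u,v}=\sum_{i<j}\lambda_jc_{ij}z_iz_j,\qquad J_{u,v}=G_uG_{v+1}-G_{u+1}G_v=\sum_{i<j}\lambda_i\lambda_jc_{ij}z_iz_j .
$$

We claim that, for $u\le v$ and $n\ge u$,

$$G_uA_v\ge G_vA_u, \tag{S3}$$

$$(G_u-G_{u+1})A_v\ge B_uG_v, \tag{S4}$$

$$G_uB_v+K_{u,v}\ge G_vB_u, \tag{S5}$$

$$G_uA_{v+1}-G_{u+1}A_v\ge K_{u,v}, \tag{S6}$$

$$G_uB_{v+1}-G_{u+1}B_v\ge K_{u,v}-K_{u,v+1}, \tag{S7}$$

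$$J_{u,v}A_n\ge K_{u,v}G_n. \tag{S8}$$

In (S3), (S4) and (S5), the coefficients of $z_iz_j$ in the left side minus the right side are, respectively,

$$
(\lambda_i-\lambda_j)D_{ij},\qquad(\lambda_i-\lambda_j)(a_ir_i^ur_j^v-a_jr_i^vr_j^u),\qquad(\lambda_i-\lambda_j)a_jD_{ij}.
$$

All three are nonnegative, since $\lambda_i\ge\lambda_j$ and $a_i\ge a_j$.

The left side of (S6) equals $K_{u,v}+L_{u,v}$, where

$$
L_{u,v}=\sum_{i<j}(\lambda_i-\lambda_j)(r_j-r_i)\,r_i^ur_j^v\,z_iz_j .
$$

We have $L_{u,v}\ge L_{u,v+1}\ge0$, which proves (S6). Since $B_n=A_n-A_{n+1}$, the left side of (S7) equals $K_{u,v}+L_{u,v}-K_{u,v+1}-L_{u,v+1}$. This proves (S7).

For $i<j<k$, the coefficient of $z_iz_jz_k$ in $J_{u,v}A_n-K_{u,v}G_n$ is

$$
\lambda_j(\lambda_i-\lambda_k)\,c_{ij}r_k^n+\lambda_k(\lambda_i-\lambda_j)\big(c_{ik}r_j^n-c_{jk}r_i^n\big).
$$

The last bracket is nonnegative, as we see by comparing the following two products factor by factor:

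$$
\begin{aligned}
c_{ik}r_j^n&=(r_ir_jr_k)^u\,(r_k-r_i)\,(r_k^{v-u}-r_i^{v-u})\,r_j^{n-u},\\
c_{jk}r_i^n&=(r_ir_jr_k)^u\,(r_k-r_j)\,(r_k^{v-u}-r_j^{v-u})\,r_i^{n-u}.
\end{aligned}
$$

This proves (S8).

### 2.4 Adding a youngest slot and deleting a leading zero

With the convention $\min\varnothing=\infty$, we claim that, for all $w$ and $M$,

$$W_w(M,n)\ge A_nW_w(M)\qquad\text{if }n\le\min M, \tag{S9}$$

$$W_w(M)\ge W_{0w}(M). \tag{S10}$$

We prove the two claims together, by induction on the length of the word. For $w=\epsilon$ both are equalities, since $A_n=B_n+A_{n+1}$. Assume both for $w$ and all multisets.

*Inequality (S9) for $1w$.* If $M$ is empty, the right side is zero. Otherwise write $M=(M',m)$ with $m=\min M\ge n$. By (S9) for $w$ and then (S3),

$$
W_{1w}(M,n)=G_nW_w(M',m)\ge G_nA_mW_w(M')\ge A_nG_mW_w(M')=A_nW_{1w}(M).
$$

*Inequality (S9) for $0w$.* If $\min M\ge n+1$, then (S9) and (S10) for $w$ give

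$$
W_{0w}(M,n)=B_nW_w(M)+W_w(M,n+1)\ge A_nW_w(M)\ge A_nW_{0w}(M).
$$

Otherwise $M=(M',n)$. Applying (S9) for $w$ to a slot of age $n$ in each term gives

$$
\begin{aligned}
W_{0w}(M,n)&=B_nW_w(M',n)+W_w(M',n+1,n)\\
&\ge A_n\big(B_nW_w(M')+W_w(M',n+1)\big)=A_nW_{0w}(M).
\end{aligned}
$$

For $M=\varnothing$, (S10) is an equality for every word. In the remaining two steps, write $M=(M',n)$ with $n=\min M$.

*Inequality (S10) for $0w$.* By (S10) for $w$,

$$
W_{0w}(M)=B_nW_w(M')+W_w(M',n+1)\ge B_nW_{0w}(M')+W_{0w}(M',n+1)=W_{00w}(M).
$$

*Inequality (S10) for $1w$.* We must compare

$$
W_{1w}(M)=G_nW_w(M')\qquad\text{and}\qquad W_{01w}(M)=B_nW_{1w}(M')+W_{1w}(M',n+1).
$$

If $M'$ is empty, the claim follows from $G_n\ge G_{n+1}$. Otherwise write $M'=(M'',m)$ with $m=\min M'$. If $m=n$, then (S10) for $w$ gives

$$
W_{01w}(M)=G_n\big(B_nW_w(M'')+W_w(M'',n+1)\big)=G_nW_{0w}(M')\le G_nW_w(M').
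$$

If $m\ge n+1$, then (S9) for $w$ and (S4) give

$$
\begin{aligned}
W_{1w}(M)-W_{01w}(M)&=(G_n-G_{n+1})W_w(M'',m)-B_nG_mW_w(M'')\\
&\ge\big((G_n-G_{n+1})A_m-B_nG_m\big)W_w(M'')\ge0.
\end{aligned}
$$

This completes the induction.

### 2.5 Moving one rejection

Next we show that, for all $u\le v$, $M$ and $w$,

$$
G_uW_w(M,v+1)-G_{u+1}W_w(M,v)\ \ge\ K_{u,v}W_w(M). \tag{S11}
$$

For $w=\epsilon$, this follows from (S6). Assume it for $w$, and consider the words $0w$ and $1w$.

If $\min M\le v$, we may select the same slot of $M$ in all three terms. The recursion (4) then expresses the claim as a nonnegative combination of instances of (S11) for $w$.

Now let $\min M\ge v+1$, so that the added slot may be selected in both terms on the left. For the word $0w$, the left side is

$$
(G_uB_{v+1}-G_{u+1}B_v)W_w(M)+\big(G_uW_w(M,v+2)-G_{u+1}W_w(M,v+1)\big).
$$

By (S7) and the induction hypothesis, this is at least $K_{u,v}W_w(M)$. By (S10), it is therefore at least $K_{u,v}W_{0w}(M)$.

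For the word $1w$, the left side is $J_{u,v}W_w(M)\ge0$. If $M$ is empty, the right side is zero. Otherwise write $M=(M',m)$ with $m=\min M$. By (S9) and (S8),

$$
J_{u,v}W_w(M)\ge J_{u,v}A_mW_w(M')\ge K_{u,v}G_mW_w(M')=K_{u,v}W_{1w}(M).
$$

This proves (S11).

### 2.6 Exchanging two ages

Finally, we prove (S2) together with

$$
G_uW_w(M,v)\ge G_vW_w(M,u),\qquad u\le v. \tag{S12}
$$

First, (S12) for a word $w$ implies (S2) for the same word. Indeed, for $u<v$, (S11) and (S12) give

$$
G_uW_w(M,v+1)\ge G_{u+1}W_w(M,v)+K_{u,v}W_w(M)\ge G_vW_w(M,u+1)+K_{u,v}W_w(M).
$$

Adding $G_uB_vW_w(M)$ and using (S5) yields (S2).

For $w=\epsilon$, (S12) follows from (S3). Assume (S12), and hence (S2), for $w$. We prove (S12) for $ew$, where $e\in\{0,1\}$. We may take $u<v$. Let $m=\min M$.

*Case 1: $m\le u$.* Both sides select the same slot of $M$. The claim follows from (4) and (S12) for $w$.

*Case 2: $m\ge v$.* Both sides select the added slot. For $e=1$, both equal $G_uG_vW_w(M)$. For $e=0$, the claim is (S2) for $w$.

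*Case 3: $u<m<v$.* Write $M=(M',m)$. Then

$$
G_uW_{ew}(M',v,m)\ge G_mW_{ew}(M',v,u)\ge G_vW_{ew}(M',m,u).
$$

The first step is Case 2 for the ages $u<m$ and the multiset $(M',v)$. The second is Case 1 for the ages $m<v$ and the multiset $(M',u)$.

Thus (S2) holds for all words. This gives (7) and completes the proof of (6). ∎

## Supplementary Note 3: Proof of equation (8)

*Proof.* For $u<v$, the coefficient of $z_iz_j$ in $G_uS_v-G_vS_u$, in the original variables of (3), is

$$
(g_i-g_j)(r_i^ur_j^v-r_i^vr_j^u). \tag{S13}
$$

On the sub-pool $\{i,j\}$, taking $u=0$ and $v=1$ gives

$$
\langle x_{\mathrm{ReD}}(2)\rangle-\langle x_{\mathrm{STC}}(2)\rangle=\tfrac12(g_i-g_j)(a_i-a_j).
$$

Hence the condition is necessary.

Conversely, the condition makes (S13) nonnegative. Take $\Phi$ to be the indicator of $x(t)\ge k$ in Supplementary Note 1. The difference $\Phi(h10w)-\Phi(h01w)$ vanishes unless $s=t-1$, and in that case it is nonnegative and independent of $w$. Since $B_n+S_{n+1}=S_n-G_n$, we have

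$$
\sum_w\big(G_uH_v(w)-G_vH_u(w)\big)=(G_uS_v-G_vS_u)\prod_{n\in M}S_n\ge0.
$$

So (S1) is nonnegative, and the backward induction proves (8).

For uniqueness, let $t$ be the first step at which the policy departs from youngest-first with positive probability. Compare it with the policy that agrees with it before step $t$ and then picks a youngest slot. Up to time $t$, the latter has the coverage law of ReD. On a history of verdicts where age $v$ is chosen instead of the minimal age $u$, the loss in mean coverage is

$$
\Big[\,C\,(G_uS_v-G_vS_u)\prod_{n\in M}S_n\Big],
$$

multiplied by the probability that the policy's randomization makes these choices. Here $C$ is a product of factors $G_n+B_n$. When $0<a_i<1$ for all $i$, all coefficients of $G_n+B_n$ and $S_n$ are positive. By assumption, (S13) is positive for at least one pair. The loss is therefore positive. ∎

## Supplementary Note 4: Proof of equations (9) and (12)

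### 4.1 A shift inequality propagates through the recursion

Suppose that

$$
G_uY_{v+k}\ge G_{u+k}Y_v\qquad\text{for all }u\le v,\ k\ge0\text{ and }Y\in\{G,B,S\}. \tag{S14}
$$

We claim that, for either rule and all $M$ and $w$,

$$
G_uP_w(M,v+k)\ge G_{u+k}P_w(M,v)\qquad\text{for all }u\le v,\ k\ge0. \tag{S15}
$$

*Proof.* For the empty word, use (S14) with $Y=S$. Assume (S15) for $w$, and consider $ew$. Let $m$ be the age that the rule selects from $M$ alone. Unless $v<m<v+k$, we can break ties so that one of two cases holds.

*Case 1: both sides select the same slot of $M$.* Use (4) and the induction hypothesis.

*Case 2: both sides select the added slot.* This includes $M=\varnothing$. For the term in which the slot closes, use (S14) with $Y=G$ or $Y=B$. For the term in which it stays open, use the induction hypothesis with $v+1$ in place of $v$.

If $v<m<v+k$, write $M=(M',m)$ and shift in two stages:

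$$
G_uP_{ew}(M',v+k,m)\ge G_{u+m-v}P_{ew}(M',v+k,v)\ge G_{u+k}P_{ew}(M',m,v).
$$

The first stage lowers the age $m$ to $v$. The second lowers $v+k$ to $m$, which is allowed because $u+m-v\le m$. For youngest-first, the two stages fall under Cases 2 and 1, respectively. For oldest-first, they fall under Cases 1 and 2. ∎

For $u<v$, (S14) gives $G_uB_v\ge G_vB_u$, and (S15) gives $G_uP_w(M,v+1)\ge G_vP_w(M,u+1)$. Hence (7) holds for both rules. By Supplementary Note 1, (S14) implies $\mathrm{STC}\preceq\pi\preceq\mathrm{ReD}$.

### 4.2 Proof of equation (9)

Write $Y_n=\sum_iy_ir_i^nz_i$, where $y_i$ is $g_i$, $b_i$ or $1$. The coefficient of $z_iz_j$ in $G_uY_{v+k}-G_{u+k}Y_v$ is

$$
(r_j^k-r_i^k)\big(g_iy_jr_i^ur_j^v-g_jy_ir_i^vr_j^u\big).
$$

It vanishes if $a_i=a_j$. If $a_i>a_j$, it is nonnegative provided that $g_iy_j\ge g_jy_i$. For $y=g$ this is an equality, and for $y=b$ it is the hypothesis. The hypothesis also gives $g_ia_j\ge g_ja_i$, and hence $g_i\ge g_j$, which is the case $y=1$. Thus (S14) holds. ∎

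### 4.3 Proof of equation (12)

In the setting of Section 5,

$$
B_n=0,\qquad G_n=\sum_if_i(n+1)z_i,\qquad S_n=G_\infty+\sum_{l\ge0}G_{n+l},
$$

where $G_\infty=\sum_if_i(\infty)z_i$.

*Sufficiency.* Condition (11) says that $G_uG_{v+1}\ge G_{u+1}G_v$ for $u<v\le\infty$. For finite $u=v$ this is an identity. Applying it $\min\{k,v-u\}$ times gives $G_uG_{v+k}\ge G_{u+k}G_v$ for finite $v\ge u$. Likewise, $G_uG_\infty\ge G_{u+k}G_\infty$. Summing these inequalities gives (S14) for $Y=S$. Hence (S14) holds, on the pool and on every sub-pool.

*Necessity.* Consider the sub-pool $\{i,j\}$ and fix $k$. Let $T_1$ and $T_2$ be the numbers of attempts that the two slots need, and let ReD start with slot 1. Let $\pi$ follow ReD, with one exception. If the first $2k-1$ attempts fail, it gives the next attempt to slot 1, and then continues youngest-first.

Under both policies, $x(\infty)$ is the number of finite values among $T_1,T_2$, and the second solution occurs at time $T_1+T_2$. Suppose that $\pi\preceq\mathrm{ReD}$. Under the coupling, each of these two quantities is ordered and has the same law for both policies. Each is therefore almost surely equal for the two policies. Consequently, for every event $F$ determined by these two quantities,

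$$
\Pr\nolimits_{\mathrm{ReD}}(x(2k)\ge1,\ F)\ge\Pr\nolimits_\pi(x(2k)\ge1,\ F).
$$

Under ReD, $x(2k)\ge1$ means that $T_1\le k$ or $T_2\le k$. Under $\pi$, it means that $T_1\le k+1$ or $T_2\le k-1$. Removing the common part leaves

$$
\Pr(T_2=k,\ T_1\ge k+2,\ F)\ge\Pr(T_1=k+1,\ T_2\ge k+1,\ F).
$$

For finite $l>k$, take $F=\{T_1+T_2=k+l+1\}$. For $l=\infty$, take $F=\{x(\infty)=1\}$. In each case the result is (11), divided by 2. ∎

## Supplementary Note 5: Proof of equation (10)

*Proof.* Call a policy a *block policy* if it allocates attempts in blocks. A block consists of $\tau$ consecutive attempts on one slot, and ends early only at an acceptance. The youngest-first block policy is $\mathrm{ReD}_\tau$. If $\tau$ divides $\tau'$, then $\mathrm{ReD}_{\tau'}$ is also a block policy. For sufficiency, we show that $\mathrm{ReD}_\tau$ dominates all block policies.

A block has an outcome $l\in\{0,\dots,\tau\}$, its number of rejections. It produces the binary word $\sigma_l=0^l1$ if $l<\tau$, and $\sigma_\tau=0^\tau$. Define $P_w(M)$ as before, but for youngest-first blocks and words $w$ of block outcomes. Once all slots are closed, every further outcome is taken to be $\tau$. For $n\le\min M$, the recursion is

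$$
P_{lw}(M,n)=G_{n+l}P_w(M)\quad(l<\tau),\qquad P_{\tau w}(M,n)=P_w(M,n+\tau).
$$

Without false positives, the hypothesis of (9) holds, and so does (S14). The proof of (S15) applies to this recursion as well. Only Case 2 changes: it uses (S14) with $Y=G$ at $v+l$, or the induction hypothesis at $v+\tau$.

Now give one block to each of two slots of ages $u<v$, and then follow youngest-first. Equal outcomes give the same word in either order. For outcomes $l<l'$, the word $\sigma_l\sigma_{l'}$ has the same length and total as $\sigma_{l'}\sigma_l$, and its partial sums are at least as large. By (S14) and (S15),

$$
\begin{aligned}
G_{u+l}G_{v+l'}P_w(M)&\ge G_{v+l}G_{u+l'}P_w(M)&&\text{if }l'<\tau,\\
G_{u+l}P_w(M,v+\tau)&\ge G_{v+l}P_w(M,u+\tau)&&\text{if }l'=\tau.
\end{aligned}
$$

So, jointly with any future $w$, the smaller outcome is at least as likely to belong to the younger slot as to the older one. Sum over the pairs $l<l'$ and the outcomes $w$ of the next $t$ blocks, as in (S1). This shows that starting with the younger slot has at least the value of starting with the older. The backward induction of Supplementary Note 1, applied at the ends of blocks, and its coupling argument then give the dominance.

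Conversely, suppose that $\tau$ does not divide $\tau'$. Take a perfect verifier, two problems with success probabilities $1/2$ and $0$, and the budget $2\tau'$. Suppose that a policy gives the slots $n_1$ and $n_2$ attempts when all attempts fail. Its mean coverage is

$$
1-\tfrac12\big(2^{-n_1}+2^{-n_2}\big),\qquad n_1+n_2=2\tau'.
$$

By strict convexity, this is maximal only at $n_1=n_2=\tau'$, which is the allocation of $\mathrm{ReD}_{\tau'}$. Under $\mathrm{ReD}_\tau$, the two counts agree only at budgets that are multiples of $2\tau$. Its mean coverage at budget $2\tau'$ is therefore strictly smaller. ∎
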